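\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\alow}{\underline\alpha}
\newcommand{\aup}{\overline\alpha}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large\bf A short proof of stationarity for safeguarded penalty\\[3pt]
decomposition over sparse symmetric sets}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev proposed a safeguarded penalty decomposition method for smooth minimization under a convex constraint and a cardinality constraint. Their main theorem says that all accumulation points are projection-stationary with one common stepsize, basic feasible, Fr\'echet stationary and asymptotically Mordukhovich stationary. They are Mordukhovich stationary if a joint regularity condition holds, if the convex set is polyhedral, or if it has the origin in its interior. We prove this theorem, with the same hypotheses and the same stepsize, from two short lemmas. The key observation is that an accumulation point solves a nearest-point problem. Giving increasing weight to the off-support coordinates in that problem produces the required normals explicitly, with no localization, no duplicated variable and no verification of regularity. The two lemmas also give the finite certificate and the $O(\epsilon^{-2})$ bound.
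\end{abstract}

\noindent\textbf{Keywords:} Sparse optimization; penalty decomposition; nearest points; geometric stationarity.

\section{Introduction}

The subject of this note is the problem
\begin{equation}\label{eq:ccop}\tag{\texttt{CCOP}}
\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s\ne\varnothing,\qquad
C_s:=\{x\in\R^n:\|x\|_0\le s\},
\end{equation}
with $1\le s<n$, a $C^1$ objective $f$ with gradient $g$, and a closed convex set $C$. The number of nonzero entries of $x$ is denoted by $\|x\|_0$. For permutation-invariant $C$, Mousavi et al.~\cite{MKBK} combine quasi-Newton penalty decomposition trials with a projected-gradient safeguard. Their main result, \cite[Theorem~4.7]{MKBK}, lists the stationarity properties of the accumulation points. We give a simpler proof of it.

\medskip
\textbf{Related work.}
Basic feasibility and projection stationarity for sparse problems come from Beck and Eldar~\cite{BE} and Beck and Hallak~\cite{BH}. Sparse penalty decomposition is due to Lu and Zhang~\cite{LZ}. On a general closed set, projected-gradient methods accumulate at projection-stationary points, both with constant stepsizes~\cite{TSP,Pauwels} and with backtracking~\cite{OW,KKL}. These results concern normals to the whole feasible set and do not split them between $C$ and $C_s$.

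The split conditions, Mordukhovich (M) and asymptotic Mordukhovich (AM) stationarity, are taken from Mehlitz~\cite{Mehlitz} and Kanzow and Lapucci~\cite{KL}. A convex antecedent is Thibault's sequential sum rule~\cite{Thibault}. Obtaining multipliers from a quadratic penalty is a classical idea; see McShane~\cite{McShane} and Bertsekas and Ozdaglar~\cite{BO}. It underlies \cite[Theorem~3.2]{Mehlitz}, \cite[Lemma~2.2]{MKBK} and our argument as well.

\medskip
\textbf{Obstacle and construction.}
A normal to $C\cap C_s$ need not be a sum of normals to the two sets \cite[Example~2.1]{MKBK}, so approximate splittings have to be constructed. The proof in~\cite{MKBK} passes from the projection condition to basic feasibility, and then to local minimality of a linear function. It next applies a necessary condition for general local minimizers. This takes a penalty problem in two variables, with two localizing balls and an added proximal term. Two further lemmas verify regularity for the special classes of sets.

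We keep the projection condition instead of weakening it. On each convex slice of $\Omega$, it makes the limit the \emph{unique global} minimizer of a \emph{coercive} function, the squared distance to a point $z$. These are the properties that the balls and the proximal term were introduced to supply. It is therefore enough to project $z$ onto $C$ in a norm that weights the off-support coordinates heavily. The optimality condition of this projection is the approximate splitting.

\medskip
\textbf{Contributions.}
Theorem~\ref{thm:main} is \cite[Theorem~4.7]{MKBK} at full strength. Its geometric part is Lemma~\ref{lem:nearest}, which takes the place of six statements of~\cite{MKBK} in the proof. Its algorithmic part is one chain of inequalities, together with the standard backtracking estimate of Lemma~\ref{lem:descent}, for which we claim no novelty. Beyond calculus, compactness and uniqueness of convex projections, the only outside result used is Farkas' lemma, and only for polyhedral $C$. Corollaries~\ref{cor:certificate} and~\ref{cor:complexity} recover the companion finite-iteration guarantees. The conditional analysis in~\cite{MKBK} of the method without its safeguard is a separate matter and is not treated here.

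Section~\ref{sec:prelim} contains the geometry, Section~\ref{sec:method} recalls the method, and Section~\ref{sec:convergence} proves the theorem.

\section{Preliminaries and stationarity}\label{sec:prelim}

We adopt the notation and definitions of~\cite{MKBK} and then prove the geometric lemma.

\subsection{Notation and normals}

Norms are Euclidean, and $\overline B_r(0)$ is the closed ball of radius $r$ about the origin. For $\cL\subseteq\{1,\dots,n\}$, let $S_\cL$ be the subspace of vectors that vanish outside $\cL$. We call $\cL$ a \emph{super-support} of $x$ if $|\cL|=s$ and $x\in S_\cL$. Every $x\in\Omega$ has one, and then $x\in C\cap S_\cL\subseteq\Omega$. For a nonempty closed set $D$, the set $P_D(z)$ of nearest points to $z$ is nonempty. It has one element if $D$ is convex.

At $x\in D$, the Fr\'echet normal cone $N_D^F(x)$ consists of all $v$ with $v^T(y-x)\le o(\|y-x\|)$ for $y\in D$. The limiting cone $N_D(x)$ consists of all limits of vectors $v^j\in N_D^F(x^j)$ with $D\ni x^j\to x$. For convex $D$, both cones equal $\{v:v^T(y-x)\le0\text{ for all }y\in D\}$. Differentiation along segments gives \emph{Fermat's rule}: if $x$ minimizes a differentiable $h$ over a convex $D$, then $-\nabla h(x)\in N_D(x)$.

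For every super-support $\cL$ of $x$,
\begin{equation}\label{eq:sparse}
S_\cL^\perp\subseteq N_{C_s}(x).
\end{equation}
Indeed, $x$ is a limit of points with support exactly $\cL$. Near such a point $C_s$ coincides with $S_\cL$, so the Fr\'echet normal cone there is $S_\cL^\perp$.

We use \emph{Farkas' lemma} in the following form \cite[Theorem~6.46]{RW}: at a point $x$ of a polyhedron $\{y:c_i^Ty\le d_i,\ i=1,\dots,m\}$, the normal cone consists of the nonnegative combinations of those $c_i$ for which $c_i^Tx=d_i$.

\subsection{Stationarity and regularity}

\begin{definition}[Stationarity notions]\label{def:stationarity}
A point $x\in\Omega$ is called
\begin{itemize}
\item \emph{$\alpha$-stationary}, for $\alpha>0$, if $x\in P_\Omega(x-\alpha g(x))$;
\item \emph{basic feasible (BF)} if $g(x)^T(y-x)\ge0$ for every super-support $\cL$ of $x$ and all $y\in C\cap S_\cL$;
\item \emph{Fr\'echet stationary} if $-g(x)\in N_\Omega^F(x)$;
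\item \emph{AM-stationary} if $g(a^j)+u^j+v^j\to0$ for some sequences with
\begin{equation}\label{eq:sequences}
C\ni a^j\to x,\qquad C_s\ni b^j\to x,\qquad u^j\in N_C(a^j),\qquad v^j\in N_{C_s}(b^j);
\end{equation}
\item \emph{M-stationary} if $-g(x)\in N_C(x)+N_{C_s}(x)$.
\end{itemize}
\emph{Joint AM-regularity} holds at $x$ if, for all sequences as in~\eqref{eq:sequences} such that $u^j+v^j$ converges, the limit lies in $N_C(x)+N_{C_s}(x)$.
\end{definition}

The next lemma involves neither the objective nor the algorithm.

\begin{lemma}[Normals at a nearest point]\label{lem:nearest}
Let $x\in P_\Omega(x+\alpha\nu)$, where $\alpha>0$ and $\nu\in\R^n$, and let $\cL$ be any super-support of $x$. Then:
\begin{enumerate}
\item[(i)] $\nu\in N_\Omega^F(x)$ and $\nu\in N_{C\cap S_\cL}(x)$.
\item[(ii)] There are $C\ni a^j\to x$, $u^j\in N_C(a^j)$ and $v^j\in S_\cL^\perp$ with $u^j+v^j\to\nu$.
\item[(iii)] If $0\in\operatorname{int}C$ or $C$ is polyhedral, then $\nu\in N_C(x)+S_\cL^\perp$.
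\end{enumerate}
\end{lemma}

\begin{proof}
The conclusions are invariant under positive scaling of $\nu$, so let $\alpha=1$ and put $z:=x+\nu$. Since $x\in C\cap S_\cL\subseteq\Omega$, the point $x$ is the unique nearest point to $z$ in the convex set $C\cap S_\cL$.

(i) For $y\in\Omega$, the inequality $\|x-z\|^2\le\|y-z\|^2$ reads $2\nu^T(y-x)\le\|y-x\|^2$. This gives the first inclusion, and Fermat's rule gives the second.

(ii) Let $Q$ be the orthogonal projector onto $S_\cL^\perp$. For $j\ge1$, let $a^j$ minimize the coercive function $\|a-z\|^2+j\|Qa\|^2$ over $a\in C$. As $Qx=0$,
\[
\|a^j-z\|^2+j\|Qa^j\|^2\le\|x-z\|^2 .
\]
So $(a^j)$ is bounded, and each of its cluster points lies in $C\cap S_\cL$ and is at least as close to $z$ as $x$ is. By uniqueness, $a^j\to x$. Put
\[
v^j:=jQa^j\in S_\cL^\perp,\qquad u^j:=z-a^j-v^j .
\]
Fermat's rule gives $u^j\in N_C(a^j)$, and $u^j+v^j=z-a^j\to\nu$.

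(iii) Suppose $\overline B_r(0)\subseteq C$ with $r>0$. Maximizing the left side of $(u^j)^Ty\le(u^j)^Ta^j$ over this ball gives
\[
r\|u^j\|\le(u^j)^Ta^j=(z-a^j)^Ta^j-j\|Qa^j\|^2\le(z-a^j)^Ta^j .
\]
Hence $(u^j)$ is bounded and has a cluster point $u$. Taking limits in $(u^j)^T(y-a^j)\le0$ for $y\in C$, and in $v^j\in S_\cL^\perp$, gives $u\in N_C(x)$ and $\nu-u\in S_\cL^\perp$.

If $C$ is polyhedral, then $C\cap S_\cL$ is defined by the inequalities of $C$ together with $\pm y_i\le0$ for $i\notin\cL$. Farkas' lemma gives $N_{C\cap S_\cL}(x)=N_C(x)+S_\cL^\perp$, and (i) applies.
\end{proof}

\subsection{A geometric residual}

This subsection is needed only for Corollary~\ref{cor:certificate}. The M-residual of~\cite{MKBK} at $x\in\Omega$ is
\[
\mathrm{rg}_M(x):=\frac{\min_\cL\,\inf_{u\in N_C(x)}\|(g(x)+u)_\cL\|}{\max\{1,\|g(x)\|\}},
\]
where $\cL$ ranges over the super-supports of $x$ and the subscript selects the entries in $\cL$. With the same range of $\cL$, one has the known formula~\cite{BLPW}
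\begin{equation}\label{eq:union}
N_{C_s}(x)=\bigcup\nolimits_\cL S_\cL^\perp .
\end{equation}
One inclusion is~\eqref{eq:sparse}. For the other, let $y\in C_s$ be close to $x$. A super-support $\cL$ of $y$ is then one of $x$, and $N^F_{C_s}(y)\subseteq S_\cL^\perp$ because $y\in S_\cL\subseteq C_s$. The finite union in~\eqref{eq:union} is closed, so it also contains all limits of such normals.

\section{Safeguarded penalty decomposition}\label{sec:method}

Fix $w^0\in\Omega$, $\aup>0$, $\beta\in(0,1)$, $\sigma>0$ and $\epsilon_{\rm stat}\ge0$. Iteration $k$ of \cite[Algorithm~1]{MKBK} acts on the feasible iterate $w^k$ as follows.

\medskip
\textbf{Feasible reference.}
For $\alpha=\aup,\beta\aup,\beta^2\aup,\dots$, choose any $p\in P_\Omega(w^k-\alpha g(w^k))$, until
\begin{equation}\label{eq:armijo}
f(p)\le f(w^k)-\sigma\|p-w^k\|^2 .
\end{equation}
Call the successful pair $(\alpha_k,p^k)$, and set
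\[
G_k:=(w^k-p^k)/\alpha_k,\qquad E_k:=G_k+g(p^k)-g(w^k).
\]
The run stops with output $p^k$ if $\|E_k\|\le\epsilon_{\rm stat}$.

\medskip
\textbf{Trial and recovery.}
A quasi-Newton penalty decomposition routine with a finite budget may propose a point $q\in\Omega$. The proposal becomes $w^{k+1}$ only if
\begin{align}
f(q)&\le f(p^k),\label{eq:domination}\\
f(q)+\tfrac\sigma2\|q-w^k\|^2&\le f(p^k)+\tfrac\sigma2\|p^k-w^k\|^2.\label{eq:envelope}
\end{align}
If the trial is skipped, fails or is rejected, then $w^{k+1}:=p^k$.

\medskip
In all cases $w^{k+1}\in\Omega$, and $q=w^{k+1}$ satisfies \eqref{eq:domination} and~\eqref{eq:envelope}. We use nothing else about the trial. In particular, its multipliers, penalties, diagonal matrices and artificial radius play no role.

\section{Convergence analysis}\label{sec:convergence}

The following conditions are all part of \cite[Assumption~4.1]{MKBK}. We do not need the permutation invariance of $C$ that is also assumed there.

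\begin{assumption}[Smoothness and compactness]\label{ass:main}
The gradient $g$ is Lipschitz on each bounded ball, and $\cK:=\{w\in\Omega:f(w)\le f(w^0)\}$ is compact. Projections onto $\Omega$ and values of $f$ and $g$ are computed exactly, and all optional routines terminate.
\end{assumption}

We use the constants of~\cite{MKBK}. Let $\Delta:=f(w^0)-\min_\cK f$, $B:=\max_\cK\|w\|$ and $M:=\max_\cK\|g(w)\|$. Let $L$ be a Lipschitz constant of $g$ on $\overline B_{B+2\aup M+1}(0)$, and put
\[
\alow:=\beta\min\Bigl\{\aup,\frac1{L+2\sigma}\Bigr\}.
\]
Completing the square gives the usual model form of a projected-gradient step:
\begin{equation}\label{eq:model}
P_\Omega(w-\alpha g(w))=\argmin_{y\in\Omega}m_\alpha(w,y),\qquad
m_\alpha(w,y):=g(w)^T(y-w)+\frac{\|y-w\|^2}{2\alpha}.
\end{equation}
The next argument is standard; compare \cite{OW} and \cite[Lemma~4.3 and Theorem~4.5]{MKBK}.

\begin{lemma}[Execution and descent]\label{lem:descent}
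Under Assumption~\ref{ass:main}, every backtracking search terminates, $w^k\in\cK$, $\alpha_k\ge\alow$, and $\sum_{k<N}\|p^k-w^k\|^2\le\Delta/\sigma$ after any number $N$ of completed updates.
\end{lemma}

\begin{proof}
Let $w\in\cK$, $0<\alpha\le\aup$ and $p\in P_\Omega(w-\alpha g(w))$. By~\eqref{eq:model}, $m_\alpha(w,p)\le m_\alpha(w,w)=0$. The Cauchy--Schwarz inequality gives $\|p-w\|\le2\alpha M$, so $w$ and $p$ lie in the ball that defines $L$. Integrating $g$ along the segment between them yields
\[
f(p)-f(w)\le g(w)^T(p-w)+\frac L2\|p-w\|^2\le-\Bigl(\frac1{2\alpha}-\frac L2\Bigr)\|p-w\|^2 .
\]
If $w^k\in\cK$, then~\eqref{eq:armijo} therefore holds as soon as $\alpha\le1/(L+2\sigma)$, and the search ends with $\alpha_k\ge\alow$. By~\eqref{eq:domination}, $f(w^{k+1})\le f(w^k)-\sigma\|p^k-w^k\|^2$. This keeps the iterates in $\cK$ by induction, and it telescopes to the stated bound.
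\end{proof}

\begin{theorem}[Stationarity of accumulation points; {\cite[Theorem~4.7]{MKBK}}]\label{thm:main}
Under Assumption~\ref{ass:main}, let $\bar w$ be an accumulation point of an infinite run. Then
\begin{equation}\label{eq:fixed}
\bar w\in P_\Omega\bigl(\bar w-\alow\,g(\bar w)\bigr),
\end{equation}
and $\bar w$ is BF, Fr\'echet stationary and AM-stationary. It is M-stationary if joint AM-regularity holds at $\bar w$, if $C$ is polyhedral, or if $0\in\operatorname{int}C$. The set $C$ may be unbounded, and nothing is assumed about the trial radius.
\end{theorem}

\begin{proof}
Fix $y\in\Omega$. By Lemma~\ref{lem:descent} and~\eqref{eq:model},
\begin{equation}\label{eq:chain}
m_{\alow}(w^k,y)\ \ge\ m_{\alpha_k}(w^k,y)\ \ge\ m_{\alpha_k}(w^k,p^k)\ \ge\ -M\|p^k-w^k\|\ \longrightarrow\ 0 .
\end{equation}
By continuity, $m_{\alow}(\bar w,y)\ge0=m_{\alow}(\bar w,\bar w)$. Since $\bar w\in\cK\subseteq\Omega$, this is~\eqref{eq:fixed}.

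Now apply Lemma~\ref{lem:nearest} with $x=\bar w$ and $\nu=-g(\bar w)$, and recall~\eqref{eq:sparse}. Part~(i) is Fr\'echet stationarity and BF. Part~(ii), with $b^j:=\bar w$, gives sequences as in~\eqref{eq:sequences} with $u^j+v^j\to-g(\bar w)$. As $g(a^j)\to g(\bar w)$, the point is AM-stationary, and joint AM-regularity makes it M-stationary by definition. Part~(iii) gives M-stationarity in the other two cases.
\end{proof}

\begin{remark}[Comparison with the earlier proof]
The proof of \cite[Theorem~4.7]{MKBK} draws its geometry from Lemmas~2.2, 2.4 and~2.5, Theorems~2.3 and~2.6, and Proposition~2.10 of that paper. The following steps are no longer needed.
\begin{enumerate}
\item \emph{The passage through local minimizers.} We use neither the equivalence of BF and Fr\'echet stationarity nor a necessary condition for local minima. The localized problem in two variables becomes one weighted projection onto $C$.
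\item \emph{The verification of regularity.} Joint AM-regularity concerns all sequences~\eqref{eq:sequences}, with two moving points and varying supports. The theorem needs only one vector to split, so we bypass the two regularity lemmas. The test against an interior ball also occurs in \cite[Lemma~2.5]{MKBK}. Here it is applied to one explicit sequence, for which the penalty term has a favorable sign.
\item \emph{The limiting stepsize.} In~\cite{MKBK}, as in \cite[Theorem~3.5]{KKL}, a convergent subsequence of stepsizes is extracted. Inequality~\eqref{eq:chain} holds along the whole run with the stepsize $\alow$ already in place.
\end{enumerate}
The proof also shows that the sparse points $b^j$ can be held at $\bar w$ and that the super-support can be prescribed. For polyhedral $C$ and for $0\in\operatorname{int}C$, it gives $-g(\bar w)\in N_C(\bar w)+S_\cL^\perp$ for \emph{every} super-support $\cL$. This is the all-super-support S-stationarity obtained separately for these classes in \cite[Corollary~4.34]{MKBK}.
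\end{remark}

Reference points are nearest points too. The same lemmas therefore give the certificate of \cite[Proposition~4.4]{MKBK}, the remaining estimates of \cite[Theorem~4.5]{MKBK}, and the reference count of \cite[Corollary~4.8]{MKBK}. The elementary estimates below follow that paper.

\begin{corollary}[Certificate at a reference point]\label{cor:certificate}
Under Assumption~\ref{ass:main}, let $w\in\cK$, $0<\alpha\le\aup$ and $p\in P_\Omega(w-\alpha g(w))$. Put $G:=(w-p)/\alpha$, $\nu:=G-g(w)$ and $E:=g(p)+\nu$. Then
\[
p\in P_\Omega(p-\alpha g(p)+\alpha E),\qquad \nu\in N_\Omega^F(p),\qquad \|E\|\le(1+L\alpha)\|G\|,
\]
and $g(p)^T(y-p)\ge E^T(y-p)$ for every super-support $\cL$ of $p$ and all $y\in C\cap S_\cL$. If joint AM-regularity holds at $p$, if $C$ is polyhedral, or if $0\in\operatorname{int}C$, then
\[
E\in g(p)+N_C(p)+N_{C_s}(p),\qquad \mathrm{rg}_M(p)\le\frac{\|E\|}{\max\{1,\|g(p)\|\}}.
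\]
\end{corollary}

\begin{proof}
We have $w-\alpha g(w)=p+\alpha\nu=p-\alpha g(p)+\alpha E$. This gives the projection claim and shows that Lemma~\ref{lem:nearest} applies at $p$. Part~(i) gives $\nu\in N^F_\Omega(p)$ and the inequality on the slices. As in the proof of Lemma~\ref{lem:descent}, $w$ and $p$ lie in the ball defining $L$, so $\|E-G\|\le L\|p-w\|=L\alpha\|G\|$. In each of the three final cases, part~(ii) or~(iii) gives $\nu=u+v$ with $u\in N_C(p)$ and $v\in N_{C_s}(p)$. By~\eqref{eq:union}, $v$ vanishes on some super-support $\cL$ of $p$, and so $(g(p)+u)_\cL=E_\cL$.
\end{proof}

\begin{corollary}[Vanishing steps and a finite target]\label{cor:complexity}
Under Assumption~\ref{ass:main}, each completed update satisfies
\begin{equation}\label{eq:coupled}
f(w^k)-f(w^{k+1})\ge\tfrac\sigma2\bigl(\|p^k-w^k\|^2+\|w^{k+1}-w^k\|^2\bigr).
\end{equation}
With sums over the completed updates and $\Gamma:=(1+L\aup)^2\Delta/(\sigma\alow^2)$,
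\[
\sum_k\bigl(\|p^k-w^k\|^2+\|w^{k+1}-w^k\|^2\bigr)\le\frac{2\Delta}\sigma,\qquad
\sum_k\|G_k\|^2\le\frac{\Delta}{\sigma\alow^2},\qquad
\sum_k\|E_k\|^2\le\Gamma .
\]
If $\epsilon_{\rm stat}>0$, an uninterrupted run stops after at most $1+\Gamma/\epsilon_{\rm stat}^2$ reference computations.
\end{corollary}

\begin{proof}
Adding~\eqref{eq:armijo} at $p=p^k$ and~\eqref{eq:envelope} at $q=w^{k+1}$ gives~\eqref{eq:coupled}, which telescopes to the first bound. The second bound follows from Lemma~\ref{lem:descent}, and the third then follows from Corollary~\ref{cor:certificate}. An update is completed only if $\|E_k\|>\epsilon_{\rm stat}$, so there are at most $\Gamma/\epsilon_{\rm stat}^2$ of them.
\end{proof}

\section{Conclusion}

The stationarity theorem of~\cite{MKBK} rests on two facts. Sufficient decrease makes every accumulation point a nearest feasible point to its own gradient step. At any nearest point of $C\cap C_s$, a sequence of weighted projections onto $C$ splits the normal asymptotically into a convex part and a sparse part. The second fact does not depend on the algorithm, so it applies to any method for~\eqref{eq:ccop} whose accumulation points are $\alpha$-stationary for some $\alpha>0$.

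\end{document}
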